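# ON HIGHER ORDER LEVEL SET CONDITIONS FOR GLOBAL MAXIMA AND ALGEBRAIC HYPERSURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smooth functions on a Banach space whose global maxima, on every convex set, are characterized by optimality conditions of even order $d$ along a level set. Suppose that the level is regular and that, at some point, the simple directions of contact of order greater than $d$ span the tangent hyperplane. We prove that the level set is algebraic near this point, of degree bounded in terms of $d$ alone. Under a further nondegeneracy assumption the degree is at most $d$, and for analytic functions we give a converse. As applications, we extend Marchaud's theorem on surfaces of order two to smooth hypersurfaces of any order near such points, and we study fractional programs.

**Résumé.** Nous montrons qu'un ensemble de niveau régulier d'une fonction lisse est algébrique près de ses points selles d'ordre pair $d$, dès que les conditions d'ordre $d$ sur ce niveau caractérisent les maxima globaux sur tout convexe.

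## 1. Introduction

Strekalovsky (see [15]) and Hiriart-Urruty and Ledyaev [6] characterized the global maxima of a convex function by first order conditions imposed along a whole level set. Hassouni and Jaddar [5, Theorem 4.1] extended the criterion of [6] to pseudoconvex functions, and applied it to fractional and quadratic problems. For differentiable $f$ it says that a point $\bar x$ of a convex set $C$, with $f(\bar x)>\inf_C f$, is a global maximum if and only if all the points of $C$ at the level $f(\bar x)$ are stationary.

The criterion fails for $t\mapsto t^3$. It is natural to try to repair it with derivatives of higher order, and to ask which functions can then be reached. We show that, at saddle points of the corresponding order, one reaches only algebraic level sets.

More precisely, let $f$ be smooth, let $d$ be even, and suppose that the criterion of order $d$ is valid on all convex sets at a regular level. Then the level set is algebraic near each *saddle of order $d$*, and has degree at most $d$ near each *full* saddle (Definition 2.3 and Theorem 4.1). In dimension $n\ge d+2$, a point with generic $d$-jet is a full saddle unless no line has contact of order greater than $d$ there. For analytic functions, one full saddle in each component that carries such a line gives a necessary and sufficient condition (Theorem 4.2). We do not classify the remaining degenerate level sets, and we do not treat nonsmooth functions.

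The geometric result behind this is Theorem 3.1, which holds for every $d\ge2$. For $d=2$ it is a form of the classical characterization of quadrics by the vanishing of the cubic form [14]. It is also close to the theorems of Marchaud [11] and Bisztriczky [1] on hypersurfaces met by lines in at most two points.

In complex geometry, Mezzetti and Portelli [13] classified threefolds covered by lines, which is related to the case $d=3$. Landsberg [8, 9] and Landsberg and Robles [10] studied osculating hypersurfaces and lines of high contact; Lemma 3.1 is a result of the kind proved in [9]. Proving algebraicity by counting leading terms is an old method (see [3]), and rational curves are used to bound multiplicities in [7]. Our main step is to carry out this count along the whole cone of lines of high contact. This gives the degree $d$, and bounds that are independent of the dimension.

Section 2 contains the definitions and two lemmas. In section 3 we prove the algebraicity theorem, and in section 4 we apply it to global maxima. Section 5 deals with fractional and separable problems.

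## 2. Preliminary notions and lemmas

Throughout, $X$ is a real Banach space, $O\subset X$ is open and convex, and $f:O\to\mathbb R$ is of class $C^\infty$. We put
$$F_j(x;v)=D^jf(x)(v,\dots,v),\qquad M_\lambda=\{x\in O:\ f(x)=\lambda\}.$$
The level $\lambda$ is *regular* if $Df\neq0$ on $M_\lambda$. When $Df(x)\ne0$, we write $T_x=\ker Df(x)$. A *polynomial of degree at most $m$* on $X$ is a continuous function whose restrictions to finite dimensional subspaces are polynomials of degree at most $m$.

**Definition 2.1.** *Let $C\subset O$ be convex. A point $x\in C$ is stationary of order $p$ if, for every $y\in C$, the sequence*
$$F_1(x;y-x),\ \dots,\ F_p(x;y-x)$$
*vanishes or has a negative first nonzero term.*

*The test of order $p$ is exact at the level $\lambda$ if, for every convex $C\subset O$ and every $\bar x\in C$ with $\inf_Cf<f(\bar x)=\lambda$,*
$$\Big(\text{all points of }C\cap M_\lambda\text{ are stationary of order }p\Big)\implies f(\bar x)=\max_Cf .$$

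The reverse implication always holds. Stationarity of order one means that $Df(x)$ is normal to $C$ at $x$, so the test of order one is that of [5, 6]. Exactness of order $p$ implies exactness of order $p+1$.

Fix an integer $d\ge2$ and a point $x$ with $Df(x)\neq0$.

**Definition 2.2.** *A $d$-direction at $x$ is a vector $v\ne0$ such that*
$$F_1(x;v)=\dots=F_d(x;v)=0. \tag{1}$$
*It is simple in a subspace $E\ni v$ if the differentials at $v$ of $F_1(x;\cdot),\dots,F_d(x;\cdot)$ are linearly independent on $E$. It is simple if it is simple in $X$.*

**Definition 2.3.** *The point $x$ is a saddle of order $d$ if simple $d$-directions exist at $x$ and span $T_x$.*

*It is a full saddle of order $d$ if there is a finite dimensional subspace $E$ with the following property: every irreducible component of the cone defined by (1) in $E\otimes\mathbb C$ contains a real $d$-direction that is simple in $E$.*

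For $d=2$, both notions mean that $F_2(x;\cdot)$ takes both signs on $T_x$. Lemma 2.2 will show that a full saddle is a saddle.

When $X=\mathbb R^n$ and $n\ge d+2$, call $x$ *nondegenerate* if the $d$ differentials are independent at every nonzero complex solution of (1). By Bertini's theorem, this holds for all $d$-jets outside a proper algebraic set. In this case (1) defines a nonsingular projective complete intersection of positive dimension. Such a variety is connected, hence irreducible [4, Exercise III.5.5]. Therefore:

*A nondegenerate point either has no $d$-direction or is a full saddle of order $d$.*

The second case occurs on a nonempty open set of jets. Indeed, the forms $v_n^{j-1}v_j$, $1\le j\le d$, have the simple common zero $(0,\dots,0,1)$, and simple zeros persist under perturbation.

We say that a finite dimensional subspace $E$ is *spanning at $x$* if $d$-directions simple in $E$ exist and span $T_x\cap E$. We shall use the following consequence of the implicit function theorem.

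**(I)** If $v$ is simple in $E$ and $z\in X$, there are vectors $v_\varepsilon\in E$, tending to $v$ as $\varepsilon\to0$, such that $v_\varepsilon+\varepsilon z$ is a $d$-direction. It is simple in every subspace containing $E$ and $z$. If $z\in T_x$, then $v_\varepsilon\in T_x$.

**Lemma 2.1.**

**i)** *If $E$ is spanning at $x$, so is every finite dimensional $E'\supset E$. Moreover, $E$ is spanning at all points near $x$.*

**ii)** *The point $x$ is a saddle of order $d$ if and only if some $E$ is spanning at $x$. One can then take $\dim E\le 2d$.*

**Proof.** **i)** For $z\in T_x\cap E'$, write $\varepsilon z=(v_\varepsilon+\varepsilon z)-v_\varepsilon$ as in (I). Both terms lie in the span of the directions simple in $E'$. For the second assertion, apply the implicit function theorem, with $x$ as a parameter, to a basis of $T_x\cap E$ made of directions simple in $E$.

**ii)** Sufficiency follows from i). Conversely, let $x$ be a saddle. For a simple direction $v$, let $L(v)$ be the common kernel of the $d$ differentials at $v$. It has codimension $d-1$ in $T_x$.

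Choose a simple $v_1$, and then simple $v_2,\dots,v_d$ that span $T_x/L(v_1)$. Choose a common complement $U$ of $L(v_1),\dots,L(v_d)$ in $T_x$, and a vector $e\notin T_x$. Let $E$ be spanned by $v_1,\dots,v_d$, $U$ and $e$. Then $\dim E\le2d$, and each $v_i$ is simple in $E$.

The $d$-directions in $E$ near $v_1$ are simple in $E$, and they form a manifold with tangent space $L(v_1)\cap E$ at $v_1$. Their span contains this tangent space. Together with $v_2,\dots,v_d$, they therefore span $T_x\cap E$. □

A polynomial has *multiplicity at least $j$* at $v$ if its derivatives of order less than $j$ vanish at $v$. Let $G\neq0$ be a form of degree $k$, and let $v\neq0$. Taking $v$ as the first vector of a basis, we see that
$$\operatorname{mult}_vG=k-\deg_vG, \tag{2}$$
where $\deg_vG$ is the degree of $G$ in the first coordinate.

Given $E$ and an integer $D$, consider for each $k$ the real forms of degree $k$ on $T_x\cap E$ that have multiplicity at least $k-D$ at every $d$-direction simple in $E$. Let $A_D$ be the direct sum of these spaces over $k$. If such a direction exists, then $A_D=0$ for $D<0$.

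**Lemma 2.2.** *Let $N_0=\dim(T_x\cap E)$. The inequality*
$$\dim A_D\le\mu\binom{D+N_0}{N_0}\qquad(D\ge0) \tag{3}$$
*holds in the following two cases.*

**i)** *$E$ is spanning at $x$, and $\mu=N_0!$.*

**ii)** *$E$ is as in the definition of a full saddle, and $\mu=d$. In this case $E$ is also spanning at $x$.*

**Proof.** **i)** Take a basis of $T_x\cap E$ made of directions simple in $E$. By (2), the elements of $A_D$ have degree at most $D$ in each coordinate. Hence $\dim A_D\le(D+1)^{N_0}$, which implies (3).

**ii)** Let $S$ be the ring of complex polynomials on $T_x\cap E$. Let $I$ be the ideal generated by the restrictions of $F_2(x;\cdot),\dots,F_d(x;\cdot)$. Each component of its zero set contains a simple direction, and so has codimension $d-1$. The generators therefore form a regular sequence. It follows that $S/I$ has no embedded primes, and that
$$\bigoplus_{j\ge0}I^j/I^{j+1}\simeq(S/I)[Y_2,\dots,Y_d], \tag{4}$$
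where $Y_i$ is the class of $F_i$ [12, §§16–17]. In particular $I^j/I^{j+1}$ is free over $S/I$. Hence every associated prime of $S/I^j$ is a minimal prime of $I$.

We claim that a polynomial $G$ of multiplicity at least $j$ at all the directions simple in $E$ belongs to $I^j$. Let $\mathfrak q$ be a minimal prime of $I$, and let $v$ be a real simple direction on the corresponding component. Near $v$, the functions $F_2,\dots,F_d$ are part of a system of real analytic coordinates, and $G$ vanishes to order $j$ along their common real zero set. Thus $G$ lies in the ideal generated by $I^j$ in the formal power series ring at $v$. Since completion is faithfully flat, the same is true in the local ring at $v$, and hence in $S_{\mathfrak q}$. This holds for every associated prime of $S/I^j$, so the claim follows.

The ideal $I$ contains no nonzero linear form. The case $j=1$ of the claim thus shows that $E$ is spanning.

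The claim also gives, with $I^j=S$ for $j\le0$,
$$\dim A_D\le\sum_k\dim (I^{k-D})_k=\sum_{j\ge0,\ k-j\le D}\dim(I^j/I^{j+1})_k ,$$
where the subscript denotes the degree. Give $(I^j/I^{j+1})_k$ the weight $k-j$. In (4), the ring $S/I$ keeps its usual grading and $Y_i$ has weight $i-1$. The last sum is therefore the coefficient of $t^D$ in
$$\frac1{1-t}\cdot\frac{\prod_{i=2}^d(1-t^i)}{(1-t)^{N_0}}\cdot\prod_{i=2}^d\frac1{1-t^{i-1}}=\frac{1+t+\dots+t^{d-1}}{(1-t)^{N_0+1}} .$$
This coefficient is at most $d\binom{D+N_0}{N_0}$. □

## 3. A criterion for algebraic hypersurfaces

In this section $d\ge2$ is arbitrary, and $M$ is a relatively open subset of $M_\lambda$ on which $Df\ne0$. We consider the condition

**(C$_d$)** $F_{d+1}(x;v)=0$ for every $x\in M$ and every simple $d$-direction $v$ at $x$.

A direction that is simple in a subspace is simple in $X$. So (C$_d$) is inherited by sections of $M$ with transversal affine subspaces.

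**Lemma 3.1.** *Let $\dim X<\infty$, assume (C$_d$), and let $v$ be a simple $d$-direction at $x\in M$. There is a smooth map $y\mapsto v(y)$, defined near $x$ on $M$, such that $v(x)=v$ and*
$$\Theta_t(y):=y+t\,v(y)\in M$$
*for all $(y,t)$ near $(x,0)$.*

**Proof.** The map
$$\Phi(y,w)=\big(f(y)-\lambda,\ F_1(y;w),\dots,F_d(y;w)\big) \tag{5}$$
is a submersion at $(x,v)$. Indeed, its first component does not depend on $w$ and has a nonzero differential, while the others have independent differentials in $w$. So $W=\Phi^{-1}(0)$ is a manifold near $(x,v)$, and its points there correspond to simple directions.

The derivative of $\Phi$ along the vector field $(y,w)\mapsto(w,0)$ is $(F_1,\dots,F_{d+1})$. By (C$_d$) it vanishes on $W$. The field is thus tangent to $W$, and its flow $(y,w)\mapsto(y+tw,w)$ preserves $W$ locally. It remains to choose $v(y)$ with $(y,v(y))\in W$, which the implicit function theorem allows. □

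A smooth function on $M$ is *flat* at $x$ if its Taylor series at $x$ is zero. Otherwise the lowest nonzero homogeneous term of this series is a well defined form on $T_x$, called the *leading form*.

**Lemma 3.2.** *Let $\dim X<\infty$, assume (C$_d$), and let $P$ be a polynomial of degree at most $D$ on $X$.*

**i)** *If $P|_M$ has a leading form $G$ of degree $k$ at $x$, then $G$ has multiplicity at least $k-D$ at every simple $d$-direction at $x$.*

**ii)** *If $P|_M$ is flat at a saddle $x$ of order $d$, then $P$ vanishes on $M$ near $x$.*

**Proof.** **i)** Let $v$ be simple. Let $s\mapsto\sigma(s)$ parametrize a hypersurface of $M$ transversal to $v$, with $\sigma(0)=x$. Then $(s,t)\mapsto\Theta_t(\sigma(s))$ is a chart of $M$, in which $\partial/\partial t$ equals $v$ at $x$. In this chart $P$ is a polynomial of degree at most $D$ in $t$. Hence $\deg_vG\le D$, and (2) applies.

**ii)** For a map $\Theta$ as in Lemma 3.1, write
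$$P(\Theta_t(y))=\sum_{j=0}^Dc_j(y)\,t^j .$$
Differentiating at $t=0$ shows that each $c_j$ is obtained from $P|_M$ by a linear differential operator on $M$ with smooth coefficients. So if $P|_M$ is flat at $y$, then all the $c_j$ are flat at $y$, and so is $P\circ\Theta_t$. For $(y,t)$ near $(x,0)$, the map $\Theta_t$ is a local diffeomorphism of $M$ at $y$. Therefore $P|_M$ is flat at $\Theta_t(y)$.

Now take a basis $v_1,\dots,v_N$ of $T_x$ made of simple directions, with associated maps $\Theta^1,\dots,\Theta^N$. Then $P$ vanishes at $\Theta^N_{t_N}\circ\dots\circ\Theta^1_{t_1}(x)$ for all small $t_1,\dots,t_N$. By the inverse function theorem, these points fill a neighborhood of $x$ in $M$. □

We return to an arbitrary Banach space.

**Theorem 3.1.** *Assume (C$_d$), and let $x_0\in M$ be a saddle of order $d$. Then a nonzero polynomial of degree at most $(2d-1)!$ vanishes on a neighborhood of $x_0$ in $M$. If $x_0$ is a full saddle, the polynomial can be taken of degree at most $d$.*

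**Proof.** We may assume $x_0=0$, and we write $T=T_{x_0}$. By Lemmas 2.1 and 2.2, there is a spanning subspace $E_0$ that satisfies (3) with $\mu\le(2d-1)!$, or with $\mu=d$ in the full case.

Fix $e\in E_0\setminus T$. Near $0$, the set $M$ is a graph
$$\{y+h(y)e:\ y\in B\}$$
over a ball $B$ of $T$ centered at $0$. We take $B$ so small that $e$ is transversal to $M$, and $E_0$ is spanning, at every point of the graph.

For a finite dimensional subspace $E\supset E_0$, let $\mathfrak p_E$ be the ideal of the polynomials on $E$ whose restriction to $M\cap E$ is flat at $0$. It is the kernel of a homomorphism into a ring of formal power series, so it is prime.

*Step 1: $\mathfrak p_E$ is generated by one nonzero polynomial $P_E$ of degree at most $\mu$.*

Write $T\cap E=(T\cap E_0)\oplus Z$, with variables $(y,z)$, and put $N=\dim (T\cap E)$. Let $H(D)$ be the dimension of the space of polynomials of degree at most $D$ on $E$, modulo $\mathfrak p_E$. Filtering by the order of vanishing on $M\cap E$ at $0$, we get
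$$H(D)=\sum_k\dim V_k,$$
where $V_k$ consists of $0$ and the leading forms of degree $k$ of these polynomials.

Let $0\ne G\in V_k$. Write its part of lowest degree $b$ in $z$ as
$$G^0(y,z)=\sum_{|\beta|=b}z^\beta G_\beta(y)=\lim_{\varepsilon\to0}\varepsilon^{-b}G(y,\varepsilon z).$$
Let $v$ be simple in $E_0$, and let $z\in Z$. By (I) and Lemma 3.2 i), $G$ has multiplicity at least $k-D$ at $(v_\varepsilon,\varepsilon z)$. The rescaled form $\varepsilon^{-b}G(\cdot,\varepsilon\,\cdot)$ has the same multiplicity at $(v_\varepsilon,z)$. In the limit, $G^0$ has multiplicity at least $k-D$ at $(v,z)$.

Since $z$ is arbitrary, every $G_\beta$ has multiplicity at least $k-D$ at $v$. As $G_\beta$ has degree $k-b$, this means that $G_\beta\in A_{D-b}$. Filtering each $V_k$ by the order in $z$ and using (3), we obtain
$$H(D)\le\sum_\beta\dim A_{D-|\beta|}\le\mu\binom{D+N}{N}. \tag{6}$$

The polynomials of degree at most $D$ on $E$ form a space of dimension $\binom{D+N+1}{N+1}$. So (6), for large $D$, gives $\mathfrak p_E\ne0$. On the other hand, $\mathfrak p_E$ contains no nonzero polynomial in $(y,z)$ alone. It is therefore a prime of height one, and hence principal. If its generator $P_E$ has degree $m$, then $H(D)\sim mD^N/N!$ as $D\to\infty$. By (6), $m\le\mu$.

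*Step 2: $P_E$ vanishes on the whole graph over $B\cap E$.*

The set of points of this graph at which $P_E|_{M\cap E}$ is flat is closed and contains $0$. It is open by Lemma 2.1 i) and Lemma 3.2 ii). Since the graph is connected, the assertion follows.

*Step 3: the polynomials $P_E$ can be glued.*

Choose $E_1\supset E_0$ for which $m=\deg P_{E_1}$ is maximal. Let $E=E_1\oplus Z$ with $Z\subset T$ finite dimensional, and write
$$P_E=\sum_\beta z^\beta P_\beta ,$$
where the $P_\beta$ are polynomials on $E_1$. Take $\beta$ with $P_\beta\ne0$ and $|\beta|$ minimal. The coefficient of $z^\beta$ in the Taylor series of $P_E|_{M\cap E}$ is the Taylor series of $P_\beta|_{M\cap E_1}$. Hence $P_\beta\in\mathfrak p_{E_1}$, and
$$m\ge\deg P_E\ge|\beta|+\deg P_\beta\ge|\beta|+m .$$
So $\beta=0$, $\deg P_E=m$, and $P_E|_{E_1}$ is a nonzero constant multiple of $P_{E_1}$. We normalize $P_E$ so that this constant is $1$.

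If $E_1\subset E\subset E'$, then $P_{E'}|_E$ belongs to $\mathfrak p_E$ and has degree at most $m$. By the normalization it equals $P_E$. The $P_E$ thus define a function $P$ on $X$. By Step 2, it vanishes on the graph over $B$.

*Step 4: $P$ is continuous.*

Write $X=E_1\oplus Z$ with $Z\subset T$ closed, and
$$P(u+z)=\sum_{j=0}^mP_j(z)(u).$$
Here $P_j(z)$ is a polynomial of degree at most $m-j$ on $E_1$, and it is homogeneous of degree $j$ in $z$. The map $P_0$ is constant. Suppose that $P_0,\dots,P_{j-1}$ are continuous, with $j\ge1$.

For $y\in B\cap E_1$ and small $s$, we have
$$\sum_is^iP_i(z)\big(y+h(y+sz)e\big)=0 .$$
Differentiating $j$ times at $s=0$ expresses $P_j(z)(y+h(y)e)$ through $P_0(z),\dots,P_{j-1}(z)$ and the derivatives of $h$ at $y$ in the direction $z$. This value is therefore continuous in $z$.

No nonzero polynomial of degree less than $m$ on $E_1$ vanishes on the graph over $B\cap E_1$. Hence finitely many such values determine $P_j(z)$ linearly, and $P_j$ is continuous. □

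We do not claim that the bound $(2d-1)!$ is sharp. As a first consequence, we obtain a version of Marchaud's theorem in every order.

**Corollary 3.1.** *Suppose that no line meets $M$ transversally at $d+1$ points. Then $M$ is algebraic of degree at most $(2d-1)!$ near each saddle of order $d$, and of degree at most $d$ near each full saddle of order $d$.*

**Proof.** We check (C$_d$). Suppose that $v$ is simple at $x$ and that $c_{d+1}:=F_{d+1}(x;v)\ne0$. Choose $c_0,\dots,c_d$ so that
$$q(s)=\sum_{j=0}^{d+1} c_js^j/j!$$
has $d+1$ distinct real roots. The map (5) is a submersion at $(x,v)$. So there are $(y_\varepsilon,w_\varepsilon)\to(x,v)$ with $\Phi(y_\varepsilon,w_\varepsilon)=(\varepsilon^{d+1-j}c_j)_{0\le j\le d}$. By Taylor's formula,
$$\varepsilon^{-d-1}\big(f(y_\varepsilon+\varepsilon sw_\varepsilon)-\lambda\big)\longrightarrow q(s)$$
in $C^1$ on bounded intervals. For small $\varepsilon$, this gives a line with $d+1$ transversal intersections near $x$, a contradiction. □

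## 4. Maxima on convex sets

From now on $d\ge2$ is even. We begin with an elementary sufficient condition.

**Lemma 4.1.** *Suppose that, on every segment of $O$ where $f-\lambda$ takes both signs, all its zeros have order at most $d$. Then the test of order $d-1$ is exact at the level $\lambda$.*

**Proof.** Let $a,b\in C$ with $f(a)<\lambda<f(b)$. Put
$$g(t)=f(a+t(b-a))-\lambda,\qquad t^*=\inf\{t\in[0,1]:\ g(t)>0\}.$$
Then $0<t^*<1$, and $t^*$ is a zero of some order $m\le d$. The function $g$ is nonpositive on the left of $t^*$, and takes positive values arbitrarily near it on the right. So $m$ is odd and $g^{(m)}(t^*)>0$.

Since $d$ is even, $m\le d-1$. Hence $a+t^*(b-a)$ is a point of $C\cap M_\lambda$ that is not stationary of order $d-1$. □

Our main result goes in the opposite direction.

**Theorem 4.1.** *Let $f$ be of class $C^\infty$, let $\lambda$ be a regular level, and let $d$ be even. Suppose that the test of order $d-1$, or only that of order $d$, is exact at the level $\lambda$. Then:*

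**i)** *near each saddle of order $d$, the set $M_\lambda$ lies in the zero set of a nonzero polynomial of degree at most $(2d-1)!$;*

**ii)** *near each full saddle of order $d$, it lies in the zero set of a nonzero polynomial of degree at most $d$.*

**Proof.** Let $v$ be a $d$-direction at $x\in M_\lambda$, and suppose that $F_{d+1}(x;v)\ne0$. Then $f(x+tv)-\lambda$ has at $t=0$ an isolated zero of odd order $d+1$.

Let $C=[x-\tau v,x+\tau v]$ with $\tau>0$ small. We have $C\cap M_\lambda=\{x\}$, and $x$ is stationary of order $d$. But $\inf_Cf<\lambda<\sup_Cf$, which contradicts exactness. So (C$_d$) holds on $M_\lambda$, and Theorem 3.1 applies. □

The proof uses feasible sets with empty interior, which are allowed in [5, 6]. This is necessary: if $C$ has interior points and $\inf_Cf<\lambda<\sup_Cf$, then some interior point lies on $M_\lambda$, and at a regular level it is not stationary.

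The obstruction nevertheless persists on sets with interior points if the test is applied with a tolerance. Let $C_\varepsilon$ be the $\varepsilon$-neighborhood of the segment above. The points of $C_\varepsilon\cap M_\lambda$ converge to $x$ as $\varepsilon\to0$. So $F_j(x';y-x')\to0$ for $j\le d$, uniformly in $x'\in C_\varepsilon\cap M_\lambda$ and $y\in C_\varepsilon$. Meanwhile $\sup_{C_\varepsilon}f-\lambda$ stays bounded away from zero.

For analytic functions we obtain a characterization.

**Theorem 4.2.** *Let $f$ be real analytic, let $\lambda$ be a regular level, and let $d$ be even. Suppose that each connected component of $M_\lambda$ either carries no $d$-direction or contains at least one full saddle of order $d$. The following assertions are equivalent.*

**i)** *The test of order $d-1$ is exact at the level $\lambda$.*

**ii)** *The test of order $d$ is exact at the level $\lambda$.*

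**iii)** *Each component that carries a $d$-direction lies in the zero set of a nonzero polynomial of degree at most $d$.*

**Proof.** The implication i) ⇒ ii) is clear. The implication ii) ⇒ iii) follows from Theorem 4.1, by analytic continuation along each component.

Assume iii). We verify the hypothesis of Lemma 4.1. Let $x\in M_\lambda$, and suppose that $g(t)=f(x+tv)-\lambda$ is not identically zero. If $v$ is not a $d$-direction, the order of $g$ at $0$ is at most $d$. Otherwise $v\in T_x$, and a nonzero polynomial $P$ of degree at most $d$ vanishes on $M_\lambda$ near $x$.

In that case, take $e\notin T_x$ and $z$ with $P(x+z)\neq0$. Near the origin, the equation
$$f(x+tv+\zeta e+sz)=\lambda$$
is solved by an analytic function $\zeta=h(t,s)$. The function $h(t,0)$ has the same order at $0$ as $g$.

Let $Q(t,\zeta)$ be the coefficient of the lowest power of $s$ in $P(x+tv+\zeta e+sz)$. Then $Q\neq0$, $\deg Q\le d$ and $Q(t,h(t,0))=0$. Since $h(\cdot,0)\not\equiv0$, we may divide $Q$ by a power of $\zeta$ and assume that $Q(t,0)\not\equiv0$. For small $t$,
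$$|Q(t,0)|=|Q(t,0)-Q(t,h(t,0))|\le c\,|h(t,0)| .$$
So the order of $g$ is at most that of $Q(t,0)$, which is at most $d$. □

We illustrate the role of the hypotheses with two observations.

First, an ordinary saddle does not force algebraicity when $d\ge4$. On $\mathbb R^3$, let
$$f(x)=x_3+x_1x_2+x_1^4+x_2^4+\sin x_1 .$$
The origin is a saddle of order two, and the level sets are not algebraic. However,
$$F_4(x;v)=(24+\sin x_1)v_1^4+24v_2^4 ,$$
so there is no $4$-direction. By Lemma 4.1, the test of order three is exact at every level.

Second, the rigidity concerns orders that are small compared with the dimension. In $\mathbb R^n$, the jets for which (1) has a nonzero real solution with $d=2n$ form a semialgebraic set of codimension at least $2n-(n-1)=n+1$. By Thom's transversality theorem, a generic smooth function avoids this set. For such a function, Lemma 4.1 shows that the test of order $2n-1$ is exact at every level.

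## 5. Applications to fractional and separable programming

Consider the problem
$$(\mathcal P)\qquad\begin{cases}\text{maximize } f(x)=P(x)/Q(x),\\ \text{subject to } x\in C,\end{cases}$$
where $P$ and $Q$ are polynomials, $Q>0$ on $O$, and $C\subset O$ is convex.

**Proposition 5.1.** *If $P$ and $Q$ have degree at most $d$, with $d$ even, then the test of order $d-1$ is exact for $(\mathcal P)$ at every level, regular or not.*

**Proof.** On a segment where $f-\lambda$ changes sign, $P-\lambda Q$ is a nonzero polynomial of degree at most $d$. Lemma 4.1 applies. □

For $d=2$, this shows that the first order test needs no pseudoconvexity assumption for the quadratic and linear fractional objectives of [5, section 5]. The next result is a converse for rational objectives.

We use the Bertini–Krull theorem in the following form (see [2]). Every nonconstant complex rational function of $n\ge2$ variables can be written $R(P/Q)$, where $R$ is a rational function of one variable, $P$ and $Q$ are coprime polynomials, and $P-cQ$ is irreducible for all but finitely many $c\in\mathbb C$.

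**Proposition 5.2.** *Let $d$ be even and $n\ge d+2$. Let $f$ be a real rational function without poles on $O\subset\mathbb R^n$, and let $x_0$ be a nondegenerate point that has a $d$-direction. Suppose that the test of order $d$ is exact at all levels near $f(x_0)$. Then*
$$f=R(P/Q),$$
*where $P,Q$ are real polynomials of degree at most $d$, and $R$ is a real rational function of one variable.*

**Proof.** Nondegeneracy and the existence of a simple direction are open conditions. So each level $\lambda$ near $f(x_0)$ contains a full saddle $x_\lambda$. As in the proof of Theorem 4.1, condition (C$_d$) holds near $x_\lambda$.

By Step 1 of Theorem 3.1, the ideal of the real polynomials that are flat on $M_\lambda$ at $x_\lambda$ has a generator $P_\lambda$ of degree at most $d$. Taking real and imaginary parts, we see that $P_\lambda$ also generates the corresponding ideal of complex polynomials, which is prime.

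Write $f=R(P/Q)$ as in the Bertini–Krull theorem. The product of the polynomials $P-cQ$ over $c\in R^{-1}(\lambda)$, with the factor $Q$ for $c=\infty$, vanishes on $M_\lambda$. Hence $P_\lambda$ divides one of these factors, with parameter $c_\lambda$. Distinct levels give distinct values $c_\lambda$.

We can therefore choose two levels $\lambda,\lambda'$ for which $P-c_\lambda Q$ and $P-c_{\lambda'}Q$ are irreducible. They are then constant multiples of $P_\lambda$ and $P_{\lambda'}$. So $P/Q$ is a Möbius transform of $P_\lambda/P_{\lambda'}$, and $f$ is a rational function of this ratio. That rational function is real, because it takes real values on an interval of real numbers. □

Finally, we give explicit full saddles. On an open convex subset of $\mathbb R^{2d}$, with $d$ even, consider the separable objective
$$f(x,y)=\sum_{i=1}^d\varphi(x_i)-\sum_{i=1}^d\varphi(y_i),$$
where $\varphi$ is smooth, $\varphi'$ does not vanish, and $\varphi^{(j)}(c)\ne0$ for $1\le j\le d$. At the point $(c,\dots,c)$, the equations (1) become
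$$\sum_iv_i^j=\sum_iw_i^j,\qquad 1\le j\le d .$$
By Newton's identities, their complex solutions are the pairs in which $w$ is a permutation of $v$. The cone is thus a union of $d!$ linear subspaces. Each of them contains real points with distinct $v_i$, and these are simple by the Vandermonde determinant. So $(c,\dots,c)$ is a full saddle of order $d$.

By Theorem 4.1, the test of order $d$ can be exact at the level $0$ only if the relation $\sum\varphi(x_i)=\sum\varphi(y_i)$ is algebraic of degree at most $d$ near this point.

- For $\varphi=\log$, the relation is $x_1\cdots x_d=y_1\cdots y_d$, and Theorem 4.2 shows that the test of order $d-1$ is exact at this level on the positive orthant.
- For $\varphi=\exp$, the relation is not algebraic, since $t\mapsto\log(e^t+a)$ is transcendental for $a\neq0$. Hence no test of order at most $d$ is exact at the level $0$, on any convex neighborhood of $(c,\dots,c)$.

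## References

[1] T. Bisztriczky, Hypersurfaces of order two, Trans. Amer. Math. Soc. **220**, 205–233 (1976).

[2] A. Bodin, Reducibility of rational functions in several variables, Israel J. Math. **164**, 333–347 (2008).

[3] J.-B. Bost, Algebraic leaves of algebraic foliations over number fields, Publ. Math. IHÉS **93**, 161–221 (2001).

[4] R. Hartshorne, Algebraic Geometry, Springer-Verlag, New York (1977).

[5] A. Hassouni and A. Jaddar, On pseudoconvex functions and applications to global optimization, ESAIM: Proc. **20**, 138–148 (2007).

[6] J.-B. Hiriart-Urruty and Yu. S. Ledyaev, A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, J. Convex Anal. **3**, 55–61 (1996).

[7] J.-M. Hwang and S. Kebekus, Geometry of chains of minimal rational curves, J. Reine Angew. Math. **584**, 173–194 (2005).

[8] J. M. Landsberg, Differential-geometric characterizations of complete intersections, J. Differential Geom. **44**, 32–73 (1996).

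[9] J. M. Landsberg, Is a linear space contained in a submanifold? On the number of derivatives needed to tell, J. Reine Angew. Math. **508**, 53–60 (1999).

[10] J. M. Landsberg and C. Robles, Lines and osculating lines of hypersurfaces, J. London Math. Soc. **82**, 733–746 (2010).

[11] A. Marchaud, Les surfaces du second ordre en géométrie finie, J. Math. Pures Appl. **15**, 293–300 (1936).

[12] H. Matsumura, Commutative Ring Theory, Cambridge University Press, Cambridge (1986).

[13] E. Mezzetti and D. Portelli, On threefolds covered by lines, Abh. Math. Sem. Univ. Hamburg **70**, 211–238 (2000).

[14] K. Nomizu and T. Sasaki, Affine Differential Geometry, Cambridge University Press, Cambridge (1994).

[15] A. S. Strekalovsky, Global optimality conditions for nonconvex optimization, J. Global Optim. **12**, 415–434 (1998).
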